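# How Many Recurrent Units Match a Feedforward Autoencoder for Sequences?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear autoencoder for sequences stores all prefixes of a training set exactly with ρ units, where ρ is the rank of the unrolled data matrix. A feedforward linear autoencoder needs the same number. We ask what remains of this equivalence when the memory is lossy. For items of dimension a and sequences of length at most l, we prove that

$$\Theta\big(k\cdot\min\{a,\ \log 2l,\ \log(2\rho/k),\ \log(2/\epsilon)\}\big)$$

recurrent units are sufficient, and in the worst case necessary, to come within a factor 1+ε of the squared error of k feedforward units. This holds for all 0 ≤ ε ≤ 1, so it includes matching the error exactly. When both autoencoders have k units, the worst-case ratio of their errors is exactly k+1. The customary truncated SVD construction can need all ρ units to match a single feedforward unit.

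## 1 Introduction

A feedforward network that sees a whole sequence at once can be converted into a Recurrent Neural Network (RNN) by supplying it with a memory. In [Sperduti, 2015] this memory is the linear autoencoder for sequences of [Sperduti, 2006], a relative of recursive PCA [Voegtlin, 2005]. Its size is the rank ρ of the matrix of unrolled prefixes. Since ρ is usually large, in practice one keeps only the leading singular vectors [Pasa and Sperduti, 2014; Sperduti, 2015; Carta *et al.*, 2020].

For a feedforward linear autoencoder, keeping k singular vectors is optimal [Baldi and Hornik, 1989]. A recurrent autoencoder is more constrained: it has to update its code without seeing the discarded information again, and it has to decode one item at a time. We ask how many additional units compensate for this.

We are not aware of previous work on this question. Results on the memory of linear RNNs concern lossless storage [Orvieto *et al.*, 2024] or the recall of a single delay [François *et al.*, 2025]. The closest tool is the theorem of [Adamjan *et al.*, 1971] on Hankel operators, which controls the spectral norm. For the squared reconstruction error it shows, as we explain below, that k+k/ε units achieve a factor 1+ε. This bound is void at ε = 0. For Hankel approximation in the Frobenius norm, [Knirsch *et al.*, 2021] treat rank one, and [Kapralov *et al.*, 2025] give additive error bounds for positive semidefinite matrices.

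Our main contribution is to determine the required number of units, up to absolute constants and in all parameters simultaneously. The dependence on ε drops from 1/ε to log(1/ε). The feedforward error can even be matched exactly, with O(k log(2ρ/k)) units in general and O(k) units for scalar sequences of any length. For multivariate sequences, no constant multiple of k is enough.

The construction starts from a memory that is optimal in the spectral norm. What this memory fails to store is again a set of sequences, so we can add units greedily, as in adaptive Fourier decomposition [Qian and Wang, 2011; Alpay *et al.*, 2017]. The main step is to show that each addition gains a fixed amount for as long as the feedforward autoencoder is ahead.

## 2 Background

We first define the two autoencoders and then recall two theorems on Hankel operators. Logarithms are in base 2. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

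### 2.1 Feedforward and Recurrent Linear Autoencoders

A training set $\mathcal T$ consists of sequences $(\mathbf x^q_1,\dots,\mathbf x^q_{l_q})$, $q=1,\dots,n$, with $\mathbf x^q_t\in\mathbb R^a$ and $l_q\le l$. We put $\mathbf x_t^q=\mathbf 0$ for $t\le0$, and call the $a$ coordinates *channels*. The *prefix* at time $t$ is

$$\boldsymbol\xi^q_t=(\mathbf x^q_t,\mathbf x^q_{t-1},\dots,\mathbf x^q_1,\mathbf 0,\dots),$$

so its block at *lag* $j\geq0$ is $\mathbf x^q_{t-j}$. The data matrix $\boldsymbol\Xi$ has all the prefixes as rows, restricted to lags $0,\dots,l-1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its squared singular values, continued by zeros. The least squared error of a feedforward linear autoencoder with $k$ units is

$$F_k=\sum_{j>k}\lambda_j .$$

A recurrent linear autoencoder with $m$ units computes the states

$$\mathbf y_t=\mathbf A\mathbf x_t+\mathbf B\mathbf y_{t-1}\in\mathbb R^m,\qquad \mathbf y_0=\mathbf 0.$$

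Its decoder estimates $\mathbf x_t$ by $\mathbf C_1\mathbf y_t$ and $\mathbf y_{t-1}$ by $\mathbf C_2\mathbf y_t$. Iterating the decoder reconstructs $\boldsymbol\Xi$ with error

$$\sum_{q}\sum_{t=1}^{l_q}\sum_{j=0}^{l-1}\big\|\mathbf x^q_{t-j}-\mathbf C_1\mathbf C_2^{\,j}\mathbf y^q_t\big\|^2. \tag{1}$$

Let $R_m$ be the infimum of (1) over all real $\mathbf A,\mathbf B,\mathbf C_1,\mathbf C_2$ with at most $m$ units. The reconstruction has rank at most $m$, so $R_m\ge F_m$.

### 2.2 Hankel Operators

We regard prefixes as elements of $\mathcal H=\ell^2(\{0,1,\dots\};\mathbb R^a)$, and $\boldsymbol\Xi$ as an operator on $\mathcal H$. Let $\mathbf e_{c,j}$ be the unit vector of channel $c$ at lag $j$. Let $\mathbf S$ be the shift $\mathbf e_{c,j}\mapsto\mathbf e_{c,j+1}$, and let $\mathbf P:\mathbb R^a\to\mathcal H$ place an item at lag 0. Then

$$\boldsymbol\xi_t=\mathbf P\mathbf x_t+\mathbf S\boldsymbol\xi_{t-1},\qquad \mathbf S^{\mathsf T}\boldsymbol\xi_t=\boldsymbol\xi_{t-1}. \tag{2}$$

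Group the rows of $\boldsymbol\Xi$ by $u=l_q-t$, adding zero rows for $u\ge l_q$. The $n\times a$ block in position $(u,j)$ has rows $\mathbf x^q_{l_q-u-j}$, so it depends only on $u+j$. Thus $\boldsymbol\Xi$ is a block Hankel operator. Every such operator satisfies $\boldsymbol\Gamma\mathbf S=\mathbf S^{\mathsf T}\boldsymbol\Gamma$, where the shift on the right acts on the output space. In particular its kernel is $\mathbf S$-invariant, and

$$\|\boldsymbol\Xi\mathbf S\mathbf f\|\le\|\boldsymbol\Xi\mathbf f\|. \tag{3}$$

**Fact A** [Adamjan *et al.*, 1971; Kung and Lin, 1981; Glover, 1984]. *Let $\boldsymbol\Gamma$ be a bounded real block Hankel operator of finite rank. For every $m$ there is a real block Hankel operator $\boldsymbol\Gamma'$ of rank at most $m$ with $\|\boldsymbol\Gamma-\boldsymbol\Gamma'\|^2=\lambda_{m+1}(\boldsymbol\Gamma)$.*

This is optimal Hankel-norm model reduction. Glover's formulas give real systems from real data, and pass to discrete time by the bilinear transform.

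**Fact B** [Bonsall, 1984; in this form Treil, 2012, Theorem 1.1]. *If a Hankel operator $\boldsymbol\Gamma$ has blocks of size $n\times1$, then*

$$\|\boldsymbol\Gamma\|^2\le 4e\sup_{z\in\mathbb C,\,|z|<1}(1-|z|^2)\,\|\boldsymbol\Gamma(1,z,z^2,\dots)\|^2 .$$

## 3 Theoretical Results

Our question concerns the following quantity.

**Definition 3.1** (matching width). *For $1\le k\le\rho\le al$ and $0\le\epsilon\le1$, the matching width $M$ is the least $m$ such that $R_m\le(1+\epsilon)F_k$ for every training set with $a$ channels, lengths at most $l$, and $\operatorname{rank}\boldsymbol\Xi\le\rho$.*

With the convention $2/0=\infty$, put

$$L=\min\{a,\ \log 2l,\ \log(2\rho/k),\ \log(2/\epsilon)\}\ \ge 1 .$$

Theorems 3.2 and 3.3 will show that

$$kL/32\ \le\ M\ \le\ 192\,k(L+5).$$

We first describe the autoencoders that we use, and settle the case of few additional units. We then prove the two bounds and return to nonlinear networks.

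### 3.1 Memory Spaces

**Definition 3.2.** *A memory space is a finite-dimensional subspace $K\subset\mathcal H$ with $\mathbf S^{\mathsf T}K\subset K$. Its error is $\operatorname{err}(K)=\|\boldsymbol\Xi(\mathbf I-\boldsymbol\Pi_K)\|_F^2$, where $\boldsymbol\Pi_K$ is the orthogonal projection onto $K$.*

Let the columns of $\mathbf U$ be an orthonormal basis of $K$, and set

$$\mathbf A=\mathbf U^{\mathsf T}\mathbf P,\quad \mathbf B=\mathbf U^{\mathsf T}\mathbf S\mathbf U,\quad \mathbf C_1=\mathbf A^{\mathsf T},\quad \mathbf C_2=\mathbf B^{\mathsf T}. \tag{4}$$

These are the formulas of [Sperduti, 2006], with a different choice of $\mathbf U$. Invariance gives $\mathbf S^{\mathsf T}\mathbf U=\mathbf U\mathbf B^{\mathsf T}$, so $\mathbf y_t=\mathbf U^{\mathsf T}\boldsymbol\xi_t$ by (2). Moreover, $\mathbf C_1\mathbf C_2^{\,j}\mathbf y=\mathbf P^{\mathsf T}(\mathbf S^{\mathsf T})^j\mathbf U\mathbf y$ is the block of $\mathbf U\mathbf y$ at lag $j$. The autoencoder therefore returns $\boldsymbol\Pi_K\boldsymbol\xi_t$, and

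$$R_{\dim K}\le\operatorname{err}(K).$$

The information missed by $K$ can be treated as new data. This is the classical Beurling–Lax representation, stated for sequences.

**Lemma 3.1.** *For every memory space $K$ there is an isometry $\boldsymbol\Theta$ of $\mathcal H$ onto $K^\perp$ such that:*

1. *The residual $\boldsymbol\Xi_K=\boldsymbol\Xi\boldsymbol\Theta$ is the data matrix of a training set with $a$ channels and the same lengths as $\mathcal T$.*
2. *$\|\boldsymbol\Xi_K\|_F^2=\operatorname{err}(K)$, and $\lambda_j(\boldsymbol\Xi_K)\le\lambda_j$ for all $j$.*
3. *If $K'$ is a memory space, so is $K\oplus\boldsymbol\Theta K'$, and its error is $\operatorname{err}(K)-\|\boldsymbol\Xi_K\boldsymbol\Pi_{K'}\|_F^2$.*

*Proof.* The space $K^\perp$ is $\mathbf S$-invariant, and $\mathbf SK^\perp$ has codimension $\dim K+a$ in $\mathcal H$. Hence $G=K^\perp\ominus\mathbf SK^\perp$ has an orthonormal basis $\mathbf g_1,\dots,\mathbf g_a$. Since $\bigcap_j\mathbf S^j\mathcal H=\{\mathbf 0\}$, we have $K^\perp=\bigoplus_{j\ge0}\mathbf S^jG$. Define $\boldsymbol\Theta\mathbf e_{c,j}=\mathbf S^j\mathbf g_c$. This isometry commutes with $\mathbf S$.

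It follows that $\mathbf S^{\mathsf T}\boldsymbol\Theta^{\mathsf T}\boldsymbol\xi_t=\boldsymbol\Theta^{\mathsf T}\boldsymbol\xi_{t-1}$. As $\boldsymbol\xi_0=\mathbf 0$, the vectors $\boldsymbol\Theta^{\mathsf T}\boldsymbol\xi_t$ are the prefixes of the sequence with items $\mathbf P^{\mathsf T}\boldsymbol\Theta^{\mathsf T}\boldsymbol\xi_t$. This proves 1. Statement 2 holds because $\boldsymbol\Theta$ is an isometry onto $K^\perp$. For 3, the orthogonal complement of $K\oplus\boldsymbol\Theta K'$ is $\boldsymbol\Theta(K'^\perp)$, which is $\mathbf S$-invariant. The error formula follows by orthogonality. □

The next lemma is a direct consequence of Fact A.

**Lemma 3.2.** *For every $m$ there is a memory space $K$ with $\dim K\le m$ and*

$$\operatorname{err}(K)\le\sum_{j}\min\{\lambda_j,\lambda_{m+1}\}=m\lambda_{m+1}+F_m .$$

*Proof.* Apply Fact A to $\boldsymbol\Xi$ and take $K=(\ker\boldsymbol\Gamma')^\perp$. Then $\boldsymbol\Xi_K=(\boldsymbol\Xi-\boldsymbol\Gamma')\boldsymbol\Theta$, so $\lambda_j(\boldsymbol\Xi_K)\le\lambda_{m+1}$ for every $j$. Combine this with Lemma 3.1(2). □

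### 3.2 Few Additional Units

With $k+d$ units and $d$ small, Lemma 3.2 is already of the right order.

**Theorem 3.1.** *For every training set and all integers $k\ge1$, $d\ge0$,*

$$R_{k+d}\le\Big(1+\frac{k}{d+1}\Big)F_k .$$

*If $2d+1\le k$, the supremum of $R_{k+d}/F_k$ over training sets with $2d+1$ channels and $F_k>0$ is at least*

$$\frac{(k+1)(d+1)}{(2d+1)^2}.$$

*In particular, the supremum of $R_k/F_k$ is exactly $k+1$, even for a single scalar sequence.*

*Proof.* Put $m=k+d$. We have $d\lambda_{m+1}+F_m\le F_k$ and $(d+1)\lambda_{m+1}\le F_k$. Lemma 3.2 gives the upper bound.

For the lower bound let $a=2d+1$. Write $k=b_1+\dots+b_a$ with each $b_c\ge\lfloor k/a\rfloor$, and let $l=2\max_c b_c+1$. Sequence $c$ has length $2b_c+1$ and uses only channel $c$. Its value is 1 at time 1, a large number $\beta$ at time $b_c+2$, and zero otherwise. Its prefixes are

$$\mathbf e_{c,0},\dots,\mathbf e_{c,b_c}\qquad\text{and}\qquad \mathbf v_{c,j}=\beta\,\mathbf e_{c,j}+\mathbf e_{c,b_c+1+j}\quad(0\le j<b_c).$$

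The rank is $2k+a$, so $F_k>0$. Projecting onto the $k$ vectors $\mathbf v_{c,j}$ gives $F_k\le a+k/(\beta^2+1)$.

We claim that every autoencoder with $m$ units has error at least $(k+1)(d+1)/a-O(\beta^{-2})$. Implied constants depend only on $k$. We may assume that the error is at most $k+1$.

Consider the $k+a$ linear functionals $\mathbf y\mapsto(\mathbf C_1\mathbf C_2^{\,j}\mathbf y)_c$, for $0\le j\le b_c$. They satisfy at least $k+a-m=d+1$ independent linear relations. So there are orthonormal vectors $\boldsymbol\alpha^1,\dots,\boldsymbol\alpha^{d+1}$, supported on these coordinates $(c,j)$, that annihilate every decoded sequence $(\mathbf C_1\mathbf C_2^{\,j}\mathbf y)_{j\ge0}$. Replacing $\mathbf y$ by $\mathbf C_2^{\,t}\mathbf y$ shows that the vectors $\mathbf S^t\boldsymbol\alpha^i$ do so too.

On lags below $l$, the reconstruction of $\mathbf v_{c,j}$ is $\beta\mathbf e_{c,j}+O(1)$. Hence $\alpha^i_{c,j}=O(1/\beta)$ for $j<b_c$. The numbers $w_c=\sum_i(\alpha^i_{c,b_c})^2$ therefore sum to $d+1-O(\beta^{-2})$.

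For $j<b_c$, the vectors $\mathbf S^{j+1}\boldsymbol\alpha^i$ are orthonormal and supported on lags $j+1,\dots,l-1$. Their inner products with $\mathbf v_{c,j}$ are $\alpha^i_{c,b_c}$, and those with its reconstruction are zero. By Bessel's inequality, the error on this prefix is at least $w_c$. The unshifted vectors give the same bound for the prefix $\mathbf e_{c,b_c}$. The total error is thus at least $\sum_c(b_c+1)w_c$. Since $b_c+1\ge(k+1)/a$, the claim follows. Now let $\beta\to\infty$. □

### 3.3 Upper Bound on the Matching Width

Theorem 3.1 uses about $k/\epsilon$ additional units to reach the factor $1+\epsilon$. To do better, we measure how much two further units can gain. In this subsection vectors may be complex. For $|z|<1$ and a unit vector $\mathbf v\in\mathbb C^a$, consider the unit vector

$$\boldsymbol\varphi_{z,\mathbf v}=\sqrt{1-|z|^2}\,(\mathbf v,z\mathbf v,z^2\mathbf v,\dots).$$

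**Definition 3.3** (gain). *The gain of a data matrix is $\mu(\boldsymbol\Xi)=\max_{z,\mathbf v}\|\boldsymbol\Xi\boldsymbol\varphi_{z,\mathbf v}\|^2$.*

The maximum exists because $\boldsymbol\Xi$ has finitely many nonzero columns, so the expression tends to zero as $|z|\to1$. Since $\mathbf S^{\mathsf T}\boldsymbol\varphi_{z,\mathbf v}=z\boldsymbol\varphi_{z,\mathbf v}$, the real and imaginary parts of a maximiser span a memory space $K'$. Its complexification contains the maximiser, so

$$\dim K'\le2,\qquad\|\boldsymbol\Xi\boldsymbol\Pi_{K'}\|_F^2\ge\mu(\boldsymbol\Xi). \tag{5}$$

The gain controls the data matrix on any single time scale.

**Lemma 3.3.** *If $\mathbf f$ is supported on lags $s,\dots,2s$, then $\|\boldsymbol\Xi\mathbf f\|^2\le4\mu\|\mathbf f\|^2$.*

*Proof.* Write $\mathbf f=\mathbf S^s\mathbf p$, where $\mathbf p=(\mathbf p_0,\dots,\mathbf p_s,\mathbf 0,\dots)$, and put $\mathbf p_j=\mathbf 0$ for $j<0$. Choose $r\in(0,1)$ with $r^{2(s+1)}=1/2$. For $|z|=r$ define

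$$\mathbf w(z)=\sum_{j=0}^sz^{-j}\mathbf p_j,\qquad \boldsymbol\psi(z)=\big(z^j\mathbf w(z)\big)_{j\ge0}=\sum_{u\ge-s}z^u\,(\mathbf p_{j-u})_{j\ge0}.$$

By the definition of the gain, $\|\boldsymbol\Xi\boldsymbol\psi(z)\|^2\le\mu\|\mathbf w(z)\|^2/(1-r^2)$. The mean of $\|\mathbf w(z)\|^2$ on the circle is $\sum_j r^{-2j}\|\mathbf p_j\|^2\le2\|\mathbf f\|^2$. For $u\ge0$, the coefficient of $z^u$ in $\boldsymbol\psi$ is $\mathbf S^u\mathbf p$. Parseval's identity and (3) now give

$$\frac{2\mu\|\mathbf f\|^2}{1-r^2}\ \ge\ \sum_{u=0}^sr^{2u}\|\boldsymbol\Xi\mathbf S^u\mathbf p\|^2\ \ge\ \|\boldsymbol\Xi\mathbf f\|^2\sum_{u=0}^sr^{2u}\ =\ \frac{\|\boldsymbol\Xi\mathbf f\|^2}{2(1-r^2)} .\qquad\square$$

Large singular values can therefore coexist with a small gain only if many time scales cooperate. The next lemma limits this in three ways. Its third part is related to the $\sqrt p$ growth in the Schatten norm estimates for Hankel matrices of [de la Salle, 2009], which suggested its form.

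**Lemma 3.4.** *Every data matrix satisfies:*

1. *$\lambda_1\le4e\,a\,\mu$;*
2. *$\lambda_1\le4\mu\log2l$;*
3. *for all integers $r,D\ge1$,*
$$(\lambda_1+\dots+\lambda_r)^{1/2}\le(12\,rD\mu)^{1/2}+2^{(1-D)/2}\|\boldsymbol\Xi\|_F .$$

*Proof.* By Fact B, the restriction of $\boldsymbol\Xi$ to one channel has squared norm at most $4e\mu$. The Cauchy–Schwarz inequality over the channels gives 1.

Call the set $\{j:2^i\le j+1<2^{i+1}\}$ the $i$th *octave*. It has the form $\{s,\dots,2s\}$. By Lemma 3.3 and Cauchy–Schwarz,

$$\|\boldsymbol\Xi\mathbf f\|^2\le4D\mu\|\mathbf f\|^2\quad\text{if $\mathbf f$ is supported on $D$ octaves}. \tag{6}$$

The lags below $l$ meet at most $\log2l$ octaves, which gives 2.

For 3, divide both the row indices $u$ and the lags $j$ into *bands* of $D$ consecutive octaves. Write $\boldsymbol\Xi=\boldsymbol\Xi_{\rm near}+\boldsymbol\Xi_{\rm far}$, where $\boldsymbol\Xi_{\rm near}$ keeps the blocks $(u,j)$ whose bands are equal or adjacent.

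Let $\mathbf f_p$ be the part of $\mathbf f$ in band $p$. Each row of $\boldsymbol\Xi_{\rm near}$ meets at most three bands, so by (6),

$$\|\boldsymbol\Xi_{\rm near}\mathbf f\|^2\le3\sum_p\|\boldsymbol\Xi\mathbf f_p\|^2\le12D\mu\|\mathbf f\|^2 .$$

The antidiagonal $u+j=t$ of $\boldsymbol\Xi$ consists of $t+1$ equal blocks. A far position on it satisfies $\min\{u,j\}+1<2^{-D}(t+1)$. Hence at most a fraction $2^{1-D}$ of its positions are far, and

$$\|\boldsymbol\Xi_{\rm far}\|_F^2\le2^{1-D}\|\boldsymbol\Xi\|_F^2 .$$

Finally, let $\boldsymbol\Pi$ project onto $r$ leading right singular vectors. The left side of 3 is $\|\boldsymbol\Xi\boldsymbol\Pi\|_F\le\sqrt r\,\|\boldsymbol\Xi_{\rm near}\|+\|\boldsymbol\Xi_{\rm far}\|_F$. □

We can now analyse the greedy construction.

**Theorem 3.2.** *Every training set as in Definition 3.1 has a memory space $K$ with*

$$\dim K\le192\,k(L+5),\qquad \operatorname{err}(K)\le(1+\epsilon)F_k .$$

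*Proof.* Put $\Delta=F_k-F_{2k}$, so that $k\lambda_{2k+1}\le\Delta$. Lemma 3.2 gives a memory space $K_0$ of dimension at most $2k$ with

$$\operatorname{err}(K_0)\le\min\{2k\lambda_{2k+1}+F_{2k},\ \rho\lambda_{2k+1}\}\le\min\{F_k+\Delta,\ \rho\Delta/k\}. \tag{7}$$

If $\Delta\le\epsilon F_k$, we are done. Otherwise $\Delta>0$, and (7) gives $\operatorname{err}(K_0)\le\kappa\Delta$ with $\kappa=\min\{\rho/k,\,2/\epsilon\}\ge1$.

Let $K\supset K_0$ be any memory space with $\operatorname{err}(K)>F_k$. We claim that its residual has gain

$$\mu=\mu(\boldsymbol\Xi_K)>\frac{\Delta}{96\,k(L+4)}. \tag{8}$$

By Lemma 3.1(2), we have $\|\boldsymbol\Xi_K\|_F^2\le\kappa\Delta$ and

$$\sum_{j\le2k}\lambda_j(\boldsymbol\Xi_K)\ge\operatorname{err}(K)-F_{2k}>\Delta .$$

By Lemma 3.1(1), we may apply Lemma 3.4 to $\boldsymbol\Xi_K$. Its first two parts give

$$\Delta<22\,ka\mu,\qquad\Delta<8k\mu\log2l .$$

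In the third part take $r=2k$ and $D=\lceil\log\kappa\rceil+3$. The last term is then at most $\sqrt\Delta/2$, so

$$\Delta<96\,kD\mu\le96\,k(\log\kappa+4)\mu .$$

Since $\log\kappa\le\min\{\log(2\rho/k),\log(2/\epsilon)\}$, these three inequalities prove (8).

Start from $K=K_0$. While $\operatorname{err}(K)>F_k$, apply (5) to $\boldsymbol\Xi_K$ and enlarge $K$ by Lemma 3.1(3). Each step adds at most two dimensions and lowers the error by at least the amount in (8). By (7), the initial excess over $F_k$ is at most $\Delta$. There are therefore at most $\lceil96k(L+4)\rceil$ steps, and the final dimension is at most $2k+192k(L+4)+2\le192k(L+5)$. □

### 3.4 Lower Bound on the Matching Width

For the converse we let several channels fire at geometrically spaced times. A feedforward unit can store all the pulses of one prefix together. A recurrent decoder recovers only a constant amount per unit. The example is modelled on lacunary series [Paley, 1933].

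Fix integers $g,b,J\ge1$. Put $n_i=2^{i-1}b$ for $1\le i\le J$, put $h=n_J$, and assume $2h\le l$ and $gJ\le a$. There are $g$ sequences of length $l$. Sequence $q$ has its own $J$ channels $(q,i)$. Channel $(q,i)$ equals 1 at time $l-n_i+1$, and all other entries are zero. The nonzero prefixes are

$$\mathbf v_{q,u}=\sum_{i:\,n_i>u}\mathbf e_{(q,i),\,n_i-1-u},\qquad 1\le q\le g,\quad0\le u<h. \tag{9}$$

They have disjoint supports. Their squared norms are at most $J$, with equality for the $gb$ prefixes with $u<b$. Consequently,

$$\operatorname{rank}\boldsymbol\Xi=gh,\qquad Z:=\|\boldsymbol\Xi\|_F^2=gb(2^J-1),\qquad F_k=Z-kJ\quad(k\le gb). \tag{10}$$

The first half of the next proof is a shifting argument familiar from inequalities for exponential sums [Borwein and Erdélyi, 2000]. For a single pulse it gives a bound of the type in [François *et al.*, 2025].

**Lemma 3.5.** *For this training set, $R_m\ge Z-12m$ for every $m$.*

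*Proof.* Fix a decoder with $m$ units. Let $V_w$ be the space of vectors $(\mathbf C_1\mathbf C_2^{\,j}\mathbf y)_{0\le j<w}$, and let $\boldsymbol\Pi_w$ be the orthogonal projection onto it. All reconstructions lie in $V_l$, so the error is at least $Z-\|\boldsymbol\Xi\boldsymbol\Pi_l\|_F^2$.

Note that $\|\boldsymbol\Pi_w\mathbf e_{c,s}\|$ is the maximum of $|f_{c,s}|$ over the unit ball of $V_w$. Let $0\le s'\le s<h$ and $\mathbf f\in V_l$. The $h$ consecutive blocks of $\mathbf f$ starting at lag $s-s'$ exist because $2h\le l$. They form a vector of $V_h$ with norm at most $\|\mathbf f\|$ and with entry $f_{c,s}$ at $(c,s')$. Hence

$$\|\boldsymbol\Pi_l\mathbf e_{c,s}\|^2\le p_c(s):=\min_{0\le s'\le s}\|\boldsymbol\Pi_h\mathbf e_{c,s'}\|^2 .$$

Each $p_c$ is nonincreasing, and $\sum_c\sum_{s<h}p_c(s)\le\operatorname{tr}\boldsymbol\Pi_h\le m$.

Let $i(u)$ be the least $i$ with $n_i>u$. Write $\boldsymbol\Xi=\sum_{d\ge0}\boldsymbol\Xi^{(d)}$, where $\boldsymbol\Xi^{(d)}$ keeps from each row (9) only the term $i=i(u)+d$, if present. In $\boldsymbol\Xi^{(d)}$, channel $c=(q,i)$ occurs only if $i>d$, and only in rows with $u<n_{i-d}=2^{-d}n_i$. It therefore occurs at distinct lags among the last $2^{-d}n_i$ of $0,\dots,n_i-1$. By monotonicity, the sum of $p_c$ over these lags is at most $2^{-d}\sum_{s<h}p_c(s)$.

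Each row of $\boldsymbol\Xi^{(d)}$ has at most one nonzero entry, so $\|\boldsymbol\Xi^{(d)}\boldsymbol\Pi_l\|_F^2\le2^{-d}m$. The triangle inequality gives

$$\|\boldsymbol\Xi\boldsymbol\Pi_l\|_F^2\le m\Big(\sum_{d\ge0}2^{-d/2}\Big)^2=(2+\sqrt2)^2m\le12m.\qquad\square$$

It remains to fit the example within the prescribed parameters.

**Theorem 3.3.** *For all parameters as in Definition 3.1, $M\ge kL/32$.*

*Proof.* Since $k\le al$, we can take at most $a$ sequences of length at most $l$ and total length $k$, each a single initial pulse on its own channel. This training set has rank $k$, so $F_k=0$ while $R_{k-1}\ge F_{k-1}>0$. Hence $M\ge k$, which settles the case $L\le32$.

For $L>32$ put

$$J=\lfloor L/2\rfloor,\qquad g=\min\{k,\lfloor a/J\rfloor\},\qquad b=\lceil k/g\rceil .$$

Then $g\geq1$, $gJ\le a$ and $k\le gb<2k$. Since $J\ge16$,

$$4J2^J\le2^{2J-1}\le2^{L-1}\le\min\{l,\ \rho/k,\ 1/\epsilon\}. \tag{11}$$

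We check that $2h=b2^J\le l$. If $g=k$, then $b=1$ and (11) suffices. Otherwise $g\ge a/(2J)$, so $b\le4kJ/a$, and (11) gives $b2^J\le\rho/a\le l$. By (10) and (11), the rank is $gh<k2^J\le\rho$, and $\epsilon Z\le\epsilon k2^{J+1}\le k$.

If $R_m\le(1+\epsilon)F_k$, Lemma 3.5 gives $Z-12m\le Z-kJ+\epsilon Z$. Therefore

$$m\ge\frac{k(J-1)}{12}\ge\frac{k(L/2-2)}{12}\ge\frac{kL}{32}.\qquad\square$$

Neither this proof nor the lower bound in Theorem 3.1 uses the form of the encoder. Both hold if the codes are produced by an arbitrary nonlinear map, and neither assumes that the decoder is stable.

### 3.5 Nonlinear Networks

Consider a feedforward network on unrolled prefixes with $H$ hyperbolic tangent hidden units and a hyperbolic tangent output. Let $\mathbf W$ be its hidden weight matrix, extended by zeros beyond lag $l-1$, and let $\mathbf w^o$ be its output weight vector. Take the memory (4) of Theorem 3.2, and replace the net input $\mathbf W\boldsymbol\xi_t$ by

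$$\mathbf W\mathbf U(\mathbf A\mathbf x_t+\mathbf B\mathbf y_{t-1})=\mathbf W\boldsymbol\Pi_K\boldsymbol\xi_t .$$

As in [Sperduti, 2015], this gives a single-layer RNN, now with $H$ nonlinear and $O(kL)$ linear units. Since the hyperbolic tangent is 1-Lipschitz, the outputs of the two networks satisfy

$$\sum_{q,t}\big|o_f(\boldsymbol\xi^q_t)-o_{rec}(\mathbf x^q_t)\big|^2\le(1+\epsilon)\,\|\mathbf w^o\|^2\,\|\mathbf W\|^2\,F_k .$$

For $\epsilon=0$, this is the bound obtained by projecting the unrolled input onto its first $k$ principal components. The memory depends only on the data, so it serves all feedforward networks at once.

## 4 Assessment of the Truncated SVD

We compare Theorem 3.2 with the usual construction on an example that can be computed by hand. That construction applies (4) with the $m$ leading right singular vectors of $\boldsymbol\Xi$ as the columns of $\mathbf U$. Their span need not be a memory space.

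Take $a=l$ and a single sequence of length $l$. Its first item is the first coordinate vector. For $t\ge2$, its $t$th item is $\delta>0$ times the $t$th coordinate vector. The prefixes are orthogonal, with distinct squared norms $1+(t-1)\delta^2$. Thus $\rho=l$, and the $m$ leading singular vectors are the last $m$ prefixes, normalised.

If $m<l$, then $\mathbf A\mathbf x_1=\mathbf U^{\mathsf T}\boldsymbol\xi_1=\mathbf 0$, so the only large item never enters the memory. Since $\|\mathbf A\|,\|\mathbf B\|\le1$, every state and every decoded item has norm at most $l\delta$. As $\delta\to0$, the error tends to $l$, while $F_k\to l-k$.

Now let $k<l<k(1+1/\epsilon)$, so that $(1+\epsilon)(l-k)<l$. For small $\delta$, truncation reaches $(1+\epsilon)F_k$ only when it keeps all $\rho$ units. In contrast, the delay line spanned by $\mathbf e_{1,0},\dots,\mathbf e_{1,k}$ has error tending to $l-k-1$, so $k+1$ units suffice here.

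Truncation can therefore require order $k/\epsilon$ units, where Theorem 3.2 guarantees $O(k\log(2/\epsilon))$. For $k=1$ and $\epsilon=0$ it can require $\rho$ units, against $O(\log2\rho)$.

## 5 Conclusions

Recurrence costs nothing for a lossless linear autoencoder. For a lossy one it costs, in the worst case, a factor $k+1$ in error at equal width, or a factor $\Theta(\min\{a,\log2l,\log(2\rho/k)\})$ in width at equal error. The tied weights (4) attain both bounds, provided that $\mathbf U$ spans a suitable memory space.

Our constants are large and have not been optimised, and we have neither analysed the running time of the construction nor tested it on real data. The lower bounds concern recurrent decoders. Whether a recurrent encoder with an unrestricted linear read-out can always match $k$ feedforward units using $O(k)$ units remains open.
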